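\documentclass{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ox}{\otimes}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\DeclareMathOperator{\vspan}{span}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Extreme Superactivation of Zero-Error Capacities\\with Input Dimensions Four and Five}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two quantum channels with no asymptotic zero-error classical capacity can transmit a qubit perfectly in a single joint use. Cubitt and Smith proved this non-constructively, for channels with 48-dimensional inputs and 1140 Kraus operators. We give an explicit pair with inputs of dimension 4 and 5 and three Kraus operators each. More generally, we show that such single-use superactivation occurs with input dimensions $d_1,d_2$ and at most $e_1,e_2$ Kraus operators if and only if $d_1,d_2\geq4$, $(d_1,d_2)\neq(4,4)$ and $e_i^2\geq 2d_i-1$. We control all tensor powers of the two channels by reducing modulo two different primes. We also extend the effect to any number of channels. For any upward-closed family of non-empty subsets of $\{1,\dots,n\}$, there are $n$ channels for which the subsets in the family have positive zero-error quantum capacity, whilst all others have no zero-error classical capacity.
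\end{abstract}

\section{Introduction}
A channel has positive zero-error capacity if, given enough uses, it admits two inputs that the receiver can never confuse~\cite{Shannon}. Calculating this capacity is hard even for small classical channels, but deciding whether it vanishes is easy, because it is enough to look at a single use. For the same reason, classical channels with no zero-error capacity remain useless when combined.

Quantum channels can be fed with entangled inputs, and they have both a classical zero-error capacity $C_0$ and a quantum one $Q_0\leq C_0$. Like the usual quantum capacity~\cite{SY}, these can be \emph{superactivated}: they can vanish for two channels and be positive for their tensor product. This was shown for $C_0$ in Ref.~\cite{CCH}, and for its one-shot version in Ref.~\cite{Duan}. Cubitt and Smith~\cite{CS} (see also Ref.~\cite{CCHS}) then found the \emph{extreme} form of the effect, in which $C_0(\cE_1)=C_0(\cE_2)=0$ although one use of $\cE_1\ox\cE_2$ transmits a qubit perfectly. Their probabilistic argument gives channels with input dimension 48, output dimension 54720 and 1140 Kraus operators.

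Shirokov and Shulman~\cite{SS} raised the question of explicit examples and minimal dimensions. They constructed a pair with input dimension 8 and five Kraus operators, for the weaker requirement that a \emph{single} use of either channel cannot send a bit. If one asks only that a single use of either channel cannot send a \emph{qubit}, the minimal input dimension was recently shown to be 3~\cite{Shcherbakov}. Neither result addresses the requirement $C_0=0$, which constrains every tensor power of a channel. To our knowledge, the dimensions in Ref.~\cite{CS} have not been reduced under that requirement.

Here we keep all the requirements of Ref.~\cite{CS}, including the single joint use, and determine exactly which input dimensions and numbers of Kraus operators allow them to be met (Theorem~\ref{thm:main}). The smallest pair is explicit. It has input dimensions 4 and 5, output dimensions 12 and 15, and three Kraus operators per channel. Our lower bounds use only the one-shot hypothesis, so they also settle the minimal input dimensions and numbers of Kraus operators in the setting of Ref.~\cite{SS}.

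We then consider more than two channels. Shirokov~\cite{Shirokov} defined $n$-partite superactivation, in which $n$ channels have positive joint capacity but no proper subset does, and gave an explicit example for $n=3$ and the one-shot zero-error quantum capacity. We obtain the extreme, asymptotic form for every $n$, with all inputs but one of dimension 4 and the last of dimension 8. With larger inputs, the useful subsets can be any upward-closed family of non-empty sets (Theorem~\ref{thm:many}).

Our method descends from the observation of Ref.~\cite{CCH} that one well-behaved member of an algebraic family of subspaces controls all tensor powers of the generic member. We allow that member to lie in positive characteristic. Reduction modulo a prime is a standard device in algebraic geometry, and here it lets us work with fixed matrices in place of random ones.

Section~\ref{sec:prelim} collects the facts we need. In Section~\ref{sec:sufficient} we reduce extreme superactivation to finitely many checks, which Section~\ref{sec:existence} carries out for our example. Section~\ref{sec:necessary} proves the matching lower bounds and the main theorem. Section~\ref{sec:many} treats many channels, and Section~\ref{sec:conclusions} describes what remains open.

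\section{Preliminaries}\label{sec:prelim}

\subsection{Quantum Channels}
We write $\cM_d(\FF)$ for the $d\times d$ matrices over a field $\FF$, and $\cM_d$ for $\cM_d(\CC)$. The zero-error properties of a channel $\cE(\rho)=\sum_iV_i\rho V_i^\dagger$ depend only on its \emph{non-commutative graph}~\cite{Duan,DSW},
\begin{equation}
  S(\cE)=\vspan\{V_i^\dagger V_j\},
\end{equation}
which satisfies $S(\cE_1\ox\cE_2)=S(\cE_1)\ox S(\cE_2)$. In particular, inputs $\ket\psi$ and $\ket\varphi$ have orthogonal outputs iff $\bra\psi A\ket\varphi=0$ for all $A\in S(\cE)$.

\begin{definition}
A space $S$ of $r\times s$ matrices over $\FF$ is \emph{transitive} if for all non-zero $f\in\FF^r$ and $g\in\FF^s$ there is an $A\in S$ with $f^TAg\neq0$. It is \emph{strongly transitive} if $S^{\ox k}$ is transitive for all $k\geq1$.
\end{definition}

Thus one use of $\cE$ cannot send a bit perfectly iff $S(\cE)$ is transitive, and $C_0(\cE)=0$ iff $S(\cE)$ is strongly transitive. (The latter property is called strong unextendibility in Refs.~\cite{CCH,CS}.)

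A \emph{$K$-dimensional code} for a space $S\subseteq\cM_d$ is a list of $K$ non-zero vectors $\ket{\varphi_a}$ such that
\begin{equation}\label{eq:KL}
  \bra{\varphi_a}A\ket{\varphi_b}=\lambda(A)\,\delta_{ab}
  \quad\text{for all }A\in S,
\end{equation}
where $\lambda(A)$ does not depend on $a,b$. By the Knill--Laflamme criterion~\cite{KL}, one use of $\cE$ transmits a $K$-dimensional quantum system perfectly iff $S(\cE)$ has such a code. In that case $Q_0(\cE)\geq\log_2K$.

Call $S\subseteq\cM_d$ \emph{admissible} if $S=S^\dagger$ and $S$ contains a positive-definite matrix. The following is Proposition~2 of Ref.~\cite{SS}, up to normalisation. We include a proof because it supplies the Kraus operators for our example.

\begin{lemma}\label{lem:channel}
Let $S\subseteq\cM_d$ be admissible, let $P\in S$ be positive definite, and let $e^2\geq\dim S$. There is a channel from $\CC^d$ to $\CC^{de}$, with $e$ Kraus operators, whose non-commutative graph is $P^{-1/2}SP^{-1/2}$.
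\end{lemma}
\begin{IEEEproof}
Take a Hermitian basis $I,H_1,\dots,H_m$ of $P^{-1/2}SP^{-1/2}$. As $m\leq e^2-1$, there are linearly independent traceless Hermitian matrices $X_1,\dots,X_m\in\cM_e$. For small $\epsilon>0$,
\begin{equation}
  N=\tfrac1e\,I\ox I+\epsilon\sum_\alpha X_\alpha\ox H_\alpha
\end{equation}
is positive. Split $N^{1/2}$ into block columns $V_1,\dots,V_e$ of width $d$. The products $V_i^\dagger V_j$ are the blocks of $N$, so they span the required space, and $\sum_iV_i^\dagger V_i=I$.
\end{IEEEproof}

The normalisation by $P$ is harmless. Given admissible spaces $S_i\ni P_i$, it does not affect the transitivity of any tensor product of them, and $\bigotimes_iP_i^{1/2}$ maps a code for $\bigotimes_iS_i$ to a code for the joint channel. We may therefore work with admissible spaces throughout.

\subsection{Algebraic Tools}
We use three known results. The first is Azoff's dimension bound~\cite[Theorem~1.2]{DMR}: a transitive space $S$ of complex $r\times s$ matrices has
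\begin{equation}\label{eq:azoff}
  \dim S\geq r+s-1.
\end{equation}

The second is Chevalley's extension theorem~\cite[Theorem~5.21]{AM}. Any ring homomorphism from a subring of $\CC$ to an algebraically closed field extends to a \emph{valuation ring} $\cO$ of $\CC$, that is, a subring containing $c$ or $1/c$ for every $c\neq0$. Note that any non-zero complex vector, once divided by a suitable one of its entries, has all its entries in $\cO$.

The third, needed only in Section~\ref{sec:many}, is Chebotarev's theorem (see Ref.~\cite{Tao}). If $p$ is prime and $\omega=e^{2\pi i/p}$, then every square submatrix of $(\omega^{sj})_{s,j=0}^{p-1}$ is invertible.

\section{Sufficient Conditions for Superactivation}\label{sec:sufficient}
We need a finite test for strong transitivity. Following Ref.~\cite{DMR}, call $S\subseteq\cM_d(\FF)$ \emph{fully transitive} if $S\ox T$ is transitive for every transitive space $T$ of square matrices over $\FF$. This property passes to larger spaces and to tensor products, and it implies strong transitivity. It can be recognised in two simple ways.

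\begin{definition}
A \emph{certificate} in $\cM_d(\FF)$ is a list of $2d-1$ matrices of one of the following types.
\begin{itemize}
\item \emph{Diagonal type}: for each $k$ with $|k|<d$, a matrix whose $(i,j)$ entry is non-zero exactly when $i-j=k$.
\item \emph{Product type}: matrices $v_sw_s^T$, where any $d$ of the $v_s$ are linearly independent, and so are any $d$ of the $w_s$.
\end{itemize}
\end{definition}

For the product type, the next lemma is the familiar argument for unextendible product bases (cf.\ Ref.~\cite{CCH} and Corollary~3.4 of Ref.~\cite{DMR}). For the diagonal type, it adapts the usual argument for Toeplitz matrices~\cite{DMR}.

\begin{lemma}\label{lem:certificate}
A space containing a certificate is fully transitive.
\end{lemma}
\begin{IEEEproof}
Let $T\subseteq\cM_m(\FF)$ be transitive. Split non-zero vectors $f,g\in\FF^d\ox\FF^m$ into blocks $f_i,g_j\in\FF^m$, so that
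\begin{equation}\label{eq:blocks}
  f^T(A\ox B)g=\sum_{i,j}A_{ij}\,f_i^TBg_j.
\end{equation}
It is enough to find an $A$ in the certificate for which this equals $f'^TBg'$ with fixed non-zero vectors $f',g'$.

For the diagonal type, let $i$ be the largest index with $f_i\neq0$, and $j$ the smallest with $g_j\neq0$. Take the matrix $A$ supported on the diagonal through $(i,j)$. Only the $(i,j)$ term of Eq.~\eqref{eq:blocks} survives, and $A_{ij}\neq0$.

For the product type, $A=v_sw_s^T$ gives $f'=\sum_i(v_s)_if_i$ and $g'=\sum_j(w_s)_jg_j$. Each vanishes for at most $d-1$ values of $s$, so some $s$ makes both non-zero.
\end{IEEEproof}

A fully transitive complex space cannot take part in superactivation of $C_0$, so our spaces must not contain certificates themselves. It is enough, however, that they acquire one under a ring homomorphism, applied entry by entry.

\begin{lemma}\label{lem:specialise}
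Let $M_1,\dots,M_r\in\cM_d$ have entries in a subring $R\subseteq\CC$, and let $\pi:R\to\FF$ be a ring homomorphism to an algebraically closed field. If $\vspan_\FF\{\pi(M_j)\}$ is fully transitive, then $\vspan_\CC\{M_j\}$ is strongly transitive.
\end{lemma}
\begin{IEEEproof}
Extend $\pi$ to a valuation ring $\cO$. Given non-zero $f,g\in(\CC^d)^{\ox k}$, rescale each so that its entries lie in $\cO$ and one of them equals 1. Then $\pi(f)$ and $\pi(g)$ are non-zero. The $k$th tensor power of $\vspan_\FF\{\pi(M_j)\}$ is transitive, so some $M=M_{j_1}\ox\cdots\ox M_{j_k}$ has
\begin{equation}
  \pi(f^TMg)=\pi(f)^T\pi(M)\pi(g)\neq0.
\end{equation}
Hence $f^TMg\neq0$.
\end{IEEEproof}

To pass from one example to all larger dimensions, we also need to enlarge certificates.

\begin{lemma}\label{lem:padding}
Let $\FF$ be infinite, let $S\subseteq\cM_m(\FF)$ contain a certificate, and let $d\geq m$. The space of $d\times d$ matrices whose upper-left $m\times m$ corner lies in $S$ contains a certificate.
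\end{lemma}
\begin{IEEEproof}
By induction we may take $d=m+1$. For the diagonal type, fill the new positions on each diagonal with ones.

For the product type, put $v_s'=(v_s,\xi_s)$ for $s\leq2m-1$. The determinant of any $m+1$ of these vectors is a non-zero linear form in the $\xi_s$, so we can choose the $\xi_s$ to make all such determinants non-zero. Let $v'_{2m}=(0,\dots,0,1)$, which is independent of any $m$ of the earlier vectors. Choose $v'_{2m+1}$ outside the finitely many hyperplanes spanned by $m$ of its predecessors. Construct the $w'_s$ in the same way, but exchange the labels $2m$ and $2m+1$. The corner of $v_s'w_s'^T$ is then $v_sw_s^T$ for $s\leq2m-1$, and zero for the two new values of $s$.
\end{IEEEproof}

Say that a complex matrix space is \emph{certified} if it is spanned by matrices $M_j$ over a ring $R$ of algebraic numbers, closed under complex conjugation, and $\vspan_\FF\{\pi(M_j)\}$ contains a certificate for some homomorphism $\pi$ from $R$ to an algebraically closed field $\FF$.

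\begin{theorem}\label{thm:sufficient}
Let $S_1\subseteq\cM_{m_1}$ and $S_2\subseteq\cM_{m_2}$ be admissible and certified, and suppose $S_1\ox S_2$ has a two-dimensional code. Whenever $d_i\geq m_i$ and $e_i^2\geq2d_i-1$, there are channels $\cE_i$ from $\CC^{d_i}$ to $\CC^{d_ie_i}$, with $e_i$ Kraus operators, such that $C_0(\cE_1)=C_0(\cE_2)=0$ and one use of $\cE_1\ox\cE_2$ transmits a qubit perfectly.
\end{theorem}
\begin{IEEEproof}
Let $\hat S_i\subseteq\cM_{d_i}$ consist of the matrices whose upper-left corner lies in $S_i$. These spaces are admissible. The given code, padded with zeros, is a code for $\hat S_1\ox\hat S_2$ and so for each of its subspaces. By Lemma~\ref{lem:channel}, it remains to find an admissible, strongly transitive subspace of $\hat S_i$ of dimension at most $2d_i-1$. We drop the index $i$.

Let $M_1,\dots,M_r$ be the given spanning matrices of $S$, padded with zeros, together with the matrix units outside the corner. They span $\hat S$, and by Lemma~\ref{lem:padding} the span of the $\pi(M_j)$ contains a certificate. Write its members as $\sum_j\theta_{\alpha j}\pi(M_j)$, with $\theta_{\alpha j}\in\FF$ and $1\leq\alpha\leq2d-1$. Now consider the Hermitian matrices
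\begin{equation}
  H_\alpha=\sum_j\bigl(t_{\alpha j}M_j+\bar t_{\alpha j}M_j^\dagger\bigr)\in\hat S,
  \qquad t_{\alpha j}\in\CC.
\end{equation}
The condition $H_1>0$ defines a non-empty open set of parameters. Choose a point of it at which the real and imaginary parts of all the $t_{\alpha j}$ are algebraically independent over $\QQ$, as is the case almost everywhere.

The numbers $t_{\alpha j},\bar t_{\alpha j}$ then generate a polynomial ring over $R$. We can therefore extend $\pi$ by $t_{\alpha j}\mapsto\theta_{\alpha j}$ and $\bar t_{\alpha j}\mapsto0$, which sends the $H_\alpha$ to the certificate. By Lemmas~\ref{lem:certificate} and~\ref{lem:specialise}, the admissible space $\vspan\{H_\alpha\}$ is strongly transitive.
\end{IEEEproof}

\section{Existence of Superactivation}\label{sec:existence}
We now construct spaces $S_1\subseteq\cM_4$ and $S_2\subseteq\cM_5$ satisfying the hypotheses of Theorem~\ref{thm:sufficient}. The first will be certified in characteristic 3, and the second in characteristic 7.

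Number rows and columns from 0. To a matrix $A\in\cM_4$ we associate a polynomial and its reversal,
\begin{subequations}
\begin{align}
  A(x,z)&=\sum_{i,j=0}^3A_{ij}\,x^iz^j,\\
  \tilde A(x,z)&=\sum_{i,j=0}^3(-1)^{i+j}A_{ij}\,x^{3-j}z^{3-i}.
\end{align}
\end{subequations}
Fix $G=\diag(7,5,7,1)$. In terms of $u=xz$, its two polynomials are
\begin{subequations}
\begin{align}
  G&=7+5u+7u^2+u^3,\\
  \tilde G&=1+7u+5u^2+7u^3.
\end{align}
\end{subequations}
Let $\cZ\subset\CC^2$ be the solution set of $x^3=3z$ and $z^3=3x$. With $\zeta=e^{i\pi/4}$, its nine points are
\begin{equation}\label{eq:points}
  (0,0)\quad\text{and}\quad(\sqrt3\,\zeta^k,\sqrt3\,\zeta^{3k}),\quad 0\leq k\leq7.
\end{equation}
For $p=(x,z)\in\cZ$, define $B_p\in\cM_5$ by
\begin{equation}\label{eq:Bp}
  (B_p)_{ij}=\tilde G(p)\,x^iz^j+(-1)^{i+j}G(p)\,x^{4-j}z^{4-i},
\end{equation}
where $0^0=1$. Our two spaces are
\begin{subequations}
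\begin{align}
  S_1&=\{A\in\cM_4:\tilde GA=G\tilde A\text{ at each point of }\cZ\},\label{eq:S1}\\
  S_2&=\vspan\{B_p:p\in\cZ\}.
\end{align}
\end{subequations}
The products in Eq.~\eqref{eq:S1} are products of polynomials.

\begin{lemma}\label{lem:admissible}
$S_1$ and $S_2$ are admissible.
\end{lemma}
\begin{IEEEproof}
The map $p=(x,z)\mapsto p'=(\bar z,\bar x)$ permutes $\cZ$. It preserves $u$, which is real on $\cZ$. The polynomial of $A^\dagger$ and its reversal take the values $\overline{A(p')}$ and $\overline{\tilde A(p')}$ at $p$, and $B_p^\dagger=B_{p'}$. So both spaces are closed under the adjoint.

The positive-definite matrix $G$ lies in $S_1$. For $S_2$, note that five points of $\cZ$ have $z=\bar x$, namely the origin and those with $k$ even. At these points
\begin{equation}
  B_p=\tilde G(p)\,vv^\dagger+G(p)\,ww^\dagger,
\end{equation}
with $v_i=x^i$, $w_i=(-1)^i\bar x^{4-i}$ and positive coefficients. The five vectors $v$ form an invertible Vandermonde matrix, so the sum of these five $B_p$ is positive definite.
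\end{IEEEproof}

\begin{lemma}\label{lem:code}
The vectors
\begin{equation}
  \ket{\varphi_0}=\sum_{i=0}^3\ket i\ket i,\qquad
  \ket{\varphi_1}=\sum_{i=0}^3\ket i\ket{i+1}
\end{equation}
form a code for $S_1\ox S_2$.
\end{lemma}
\begin{IEEEproof}
Let $A\in S_1$, $p=(x,z)\in\cZ$ and $a,b\in\{0,1\}$. With all polynomials evaluated at $p$,
\begin{subequations}
\begin{align}
  &\bra{\varphi_a}A\ox B_p\ket{\varphi_b}
   =\sum_{i,j=0}^3A_{ij}(B_p)_{i+a,j+b}\\
  &\qquad=x^az^b\,\tilde GA+(-1)^{a+b}x^{1-b}z^{1-a}\,G\tilde A\\
  &\qquad=\bigl[x^az^b+(-1)^{a+b}x^{1-b}z^{1-a}\bigr]\,\tilde GA,
\end{align}
\end{subequations}
where the last step uses Eq.~\eqref{eq:S1}. The bracket is $1+xz$ when $a=b$, and zero when $a\neq b$. Eq.~\eqref{eq:KL} follows by linearity.
\end{IEEEproof}

So far we have used little about the coefficients of $G$. They were chosen to make the next two lemmas hold.

\begin{lemma}\label{lem:S1}
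$S_1$ has dimension 7 and is certified.
\end{lemma}
\begin{IEEEproof}
The substitutions $x^3\to3z$ and $z^3\to3x$ lower the total degree. Repeating them turns any polynomial into a \emph{remainder} of degree at most 2 in each variable, with the same values on $\cZ$. The nine monomials $x^iz^j$ with $i,j\leq2$ therefore span the functions on the nine-point set $\cZ$. Hence they are a basis, and the remainder is unique.

It follows that $S_1$ is the kernel of the $9\times16$ integer matrix $L$ that sends $A$ to the remainder of $\tilde GA-G\tilde A$. Modulo 3, taking the remainder just deletes the monomials divisible by $x^3$ or $z^3$. In the ring $\FF_3[x,z]/(x^3,z^3)$, the element $\tilde G=1+u+2u^2$ is invertible, and
\begin{equation}
  G=1+2u+u^2=(1+u+u^2)\,\tilde G.
\end{equation}
The kernel of $L$ modulo 3 is thus given by the equation $A=(1+u+u^2)\tilde A$ in this ring.

This equation treats the diagonals of $A$ separately. For $0\leq k\leq3$, a diagonal $x^k\sum_{j=0}^{3-k}c_ju^j$ has reversal $(-1)^kx^k\sum_jc_{3-k-j}u^j$. Comparing coefficients gives
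\begin{equation}
  c_j=(-1)^k\sum_{l=0}^jc_{3-k-l},\qquad 0\leq j<3-k,
\end{equation}
and the same equations hold with $z^k$ in place of $x^k$. Over $\FF_3$, the solutions $(c_0,\dots,c_{3-k})$ for $k=0,1,2,3$ are respectively the multiples of
\begin{equation}
  (1,-1,1,1),\quad(-1,1,1),\quad(1,1),\quad(1).
\end{equation}
No entry is zero. So the kernel of $L$ modulo 3 has dimension 7, and is spanned by a certificate of diagonal type.

In particular, $L$ has a $9\times9$ minor $\Delta$ not divisible by 3, and $\dim S_1=7$. Set one of the seven coordinates outside this minor to $\Delta$ and the other six to zero, and solve for the rest by Cramer's rule. This gives a basis of $S_1$ consisting of integer matrices. They remain independent modulo 3, so their reductions span the kernel just computed. Thus $S_1$ is certified by $\ZZ\to\overline{\FF}_3$.
\end{IEEEproof}

\begin{lemma}\label{lem:S2}
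$S_2$ is certified.
\end{lemma}
\begin{IEEEproof}
The entries of the $B_p$ lie in $R=\ZZ[\sqrt3,\zeta]$. Reducing modulo a maximal ideal containing 7 gives a homomorphism $\pi:R\to\overline{\FF}_7$. On $\cZ$, the variable $u$ takes the values $0$, $3$ and $-3$. The corresponding values of $G$ are $7$, $112$ and $28$, all divisible by 7. Those of $\tilde G$ are $1$, $256$ and $-164$, none divisible by 7. By Eq.~\eqref{eq:Bp}, $\pi(B_p)$ is a non-zero multiple of $v_pw_p^T$, where $(v_p)_i=\pi(x)^i$ and $(w_p)_j=\pi(z)^j$.

Now $\pi(\sqrt3)\neq0$, and $\pi(\zeta)$ has order 8 because its fourth power is $-1$. By Eq.~\eqref{eq:points}, the nine values of $\pi(x)$ are distinct, as are those of $\pi(z)$. Any five of the $v_p$, or of the $w_p$, therefore form an invertible Vandermonde matrix, and we have a certificate of product type.
\end{IEEEproof}

Theorem~\ref{thm:sufficient} now applies with $(m_1,m_2)=(4,5)$. In these smallest dimensions, the generic choice made in its proof is unnecessary. Both $S_1$ and $S_2$ are strongly transitive by Lemmas~\ref{lem:certificate} and~\ref{lem:specialise}, and both have dimension at most 9. Lemma~\ref{lem:channel} turns them directly into explicit channels with three Kraus operators each.

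\section{Necessary Conditions for Superactivation}\label{sec:necessary}
It was noted in Ref.~\cite{Duan} that superactivation of the zero-error classical capacity needs inputs of dimension at least 4. We first reprove this in a form that keeps track of Schmidt ranks.

Let $T_1\subseteq\cM_{d_1}$ and $T_2\subseteq\cM_{d_2}$ be transitive. Suppose non-zero vectors with Schmidt decompositions $\ket\psi=\sum_{i=1}^r\ket{a_i}\ket{b_i}$ and $\ket\varphi=\sum_{j=1}^s\ket{a'_j}\ket{b'_j}$ satisfy
\begin{equation}\label{eq:orthogonal}
  \bra\psi A\ox B\ket\varphi=0\quad\text{for all }A\in T_1,\ B\in T_2.
\end{equation}
Let $T_1'$ be the space of $r\times s$ matrices $(\bra{a_i}A\ket{a_j'})$ with $A\in T_1$, and define $T_2'$ similarly from the $b_i$ and $b_j'$.

\begin{lemma}\label{lem:ranks}
In this situation,
\begin{equation}\label{eq:ranks}
  r+s-1\leq\dim T_1'\leq rs-(r+s-1).
\end{equation}
Consequently $r,s\geq3$ and $\max(r,s)\geq4$, so $d_1,d_2\geq4$.
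\end{lemma}
\begin{IEEEproof}
Schmidt vectors are linearly independent, so $T_1'$ and $T_2'$ are transitive, and both obey Eq.~\eqref{eq:azoff}. By Eq.~\eqref{eq:orthogonal}, they are orthogonal under the non-degenerate bilinear form $\sum_{i,j}X_{ij}Y_{ij}$, so their dimensions sum to at most $rs$. This proves Eq.~\eqref{eq:ranks}, which implies $(r-2)(s-2)\geq2$.
\end{IEEEproof}

Two four-dimensional inputs do suffice to superactivate a classical bit in the one-shot setting~\cite{Duan}. But a quantum code contains all superpositions of its codewords, and one of these must have deficient Schmidt rank. This gives a further obstruction.

\begin{lemma}\label{lem:44}
Let $\cE_1,\cE_2$ have four-dimensional inputs, and let each $T_i=S(\cE_i)$ be transitive. Then one use of $\cE_1\ox\cE_2$ cannot transmit a qubit perfectly.
\end{lemma}
\begin{IEEEproof}
Suppose $T_1\ox T_2$ has a two-dimensional code, with span $W$. As $I\in T_1\ox T_2$, the codewords are orthogonal and of equal length. Hence Eq.~\eqref{eq:orthogonal} holds for every orthogonal pair of vectors in $W$.

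View the vectors of $W$ as $4\times4$ matrices. The determinant is a homogeneous quartic on $W\cong\CC^2$, so it vanishes at some $\ket\psi\neq0$. Let $\ket\varphi\in W$ be a non-zero vector orthogonal to $\ket\psi$. Lemma~\ref{lem:ranks} forces $r=3$, $s=4$ and $\dim T_1'=6$. But $\dim T_1\geq7$ by Eq.~\eqref{eq:azoff}, so some non-zero $A\in T_1$ has $\bra{a_i}A\ket{a_j'}=0$ for all $i,j$. The $\ket{a_j'}$ span $\CC^4$, so the range of $A$ is orthogonal to three independent vectors. Thus $A=\ket f\bra g$ has rank one.

Since $s=4$, the determinant is not identically zero on $W$, and it vanishes on at most four lines. Avoiding these lines and their orthogonal complements, we find orthogonal vectors $\ket{\psi'},\ket{\varphi'}\in W$ that both have Schmidt rank 4. The vectors $\ket\xi=(\bra f\ox I)\ket{\psi'}$ and $\ket\eta=(\bra g\ox I)\ket{\varphi'}$ are then non-zero, and
\begin{equation}
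  \bra\xi B\ket\eta=\bra{\psi'}A\ox B\ket{\varphi'}=0
\end{equation}
for all $B\in T_2$. This contradicts the transitivity of $T_2$.
\end{IEEEproof}

These bounds match the construction, and we arrive at our main result.

\begin{theorem}\label{thm:main}
For positive integers $d_1,d_2,e_1,e_2$, the following are equivalent.
\begin{enumerate}
\item There are channels $\cE_i$, with input dimension $d_i$ and at most $e_i$ Kraus operators, such that $C_0(\cE_1)=C_0(\cE_2)=0$ and one use of $\cE_1\ox\cE_2$ transmits a qubit perfectly (so that $Q_0(\cE_1\ox\cE_2)\geq1$).
\item The same holds with $C_0(\cE_i)=0$ weakened to the requirement that one use of $\cE_i$ cannot send a bit perfectly.
\item $d_1,d_2\geq4$, $(d_1,d_2)\neq(4,4)$, and $e_i^2\geq2d_i-1$ for $i=1,2$.
\end{enumerate}
When these hold, the output dimensions can be taken to be $d_ie_i$. In particular, 1) holds for explicit channels $\CC^4\to\CC^{12}$ and $\CC^5\to\CC^{15}$ with three Kraus operators each.
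\end{theorem}
\begin{IEEEproof}
Clearly 1) implies 2). Under 2), each $S(\cE_i)$ is transitive, so $e_i^2\geq\dim S(\cE_i)\geq2d_i-1$. Lemma~\ref{lem:ranks}, applied to the two codewords, and Lemma~\ref{lem:44} give the rest of 3). Under 3), we may assume by symmetry that $d_1\geq4$ and $d_2\geq5$. Then Theorem~\ref{thm:sufficient} and Lemmas~\ref{lem:admissible}--\ref{lem:S2} give 1), with the stated output dimensions.
\end{IEEEproof}

\section{Superactivation of Many Channels}\label{sec:many}
Lemma~\ref{lem:specialise} applies equally to a tensor product of different spaces, provided one homomorphism makes them all fully transitive. We combine it with an idea of Shirokov~\cite{Shirokov}: on vectors of the form $\ket j\ket j\cdots\ket j$, a tensor product of matrices acts as their entrywise product, so parameters carried by different channels multiply.

Label a basis of $\CC^4$ by $D=\{0,1,2,4\}\subset\ZZ_7$. For $1\leq k\leq6$, let $C_k$ have ones at the positions $(i,j)\in D\times D$ with $i-j\equiv k\pmod 7$, and zeros elsewhere. In terms of matrix units,
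\begin{subequations}
\begin{align}
  C_1=C_6^T&=E_{10}+E_{21},\\
  C_2=C_5^T&=E_{20}+E_{42},\\
  C_4=C_3^T&=E_{40}+E_{14}.
\end{align}
\end{subequations}
Put $J=\diag(-1,1,1,1)$ and fix $K\geq2$. For real $\tau$, define
\begin{subequations}
\begin{align}
  X(\tau)&=\vspan\{\diag(\tau,1,1,1),C_1,\dots,C_6\},\\
  Y(\tau)&=\CC I+\bigl(JX(\tau)J\bigr)\ox\cM_K\subseteq\cM_{4K}.
\end{align}
\end{subequations}
The space $X(\tau)$ is admissible for $\tau>0$, and $Y(\tau)$ is admissible for all real $\tau$.

\begin{lemma}\label{lem:one}
$X(1)$ and $Y(1)$ are fully transitive.
\end{lemma}
\begin{IEEEproof}
Let $\omega=e^{2\pi i/7}$ and $v_s=(\omega^{sj})_{j\in D}$ for $s\in\ZZ_7$. Then
\begin{equation}
  v_sv_{-s}^T=I+\sum_{k=1}^6\omega^{sk}C_k\in X(1).
\end{equation}
By Chebotarev's theorem, these seven matrices form a certificate of product type. (Matrices with no vanishing minors are used similarly in Ref.~\cite{Demianowicz}.) The spaces $JX(1)J$ and $\cM_K$ also contain certificates, so both claims follow from Lemma~\ref{lem:certificate}.
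\end{IEEEproof}

\begin{lemma}\label{lem:manycode}
If $n\geq2$ and $\tau_1\cdots\tau_n=-3$, then $X(\tau_1)\ox\cdots\ox X(\tau_{n-1})\ox Y(\tau_n)$ has a $K$-dimensional code.
\end{lemma}
\begin{IEEEproof}
For $1\leq a\leq K$, let
\begin{equation}
  \ket{\varphi_a}=\sum_{j\in D}\ket j^{\ox(n-1)}\ox\bigl(\ket j\ket a\bigr).
\end{equation}
Take $A_l\in X(\tau_l)$ for $l<n$. The seven generators have disjoint supports, so the entrywise product $A$ of the $A_l$ lies in $X(\tau_1\cdots\tau_{n-1})$. For $B\in\cM_4$ and $N\in\cM_K$,
\begin{multline}\label{eq:manycode}
  \bra{\varphi_a}A_1\ox\cdots\ox A_{n-1}\ox(B\ox N)\ket{\varphi_b}\\
  =N_{ab}\sum_{i,j\in D}A_{ij}B_{ij}.
\end{multline}
When $B$ and $N$ are identity matrices, this has the form required by Eq.~\eqref{eq:KL}. When $B\in JX(\tau_n)J$, the sum vanishes, as we check on generators with the same support. The diagonal generators give $\tau_1\cdots\tau_n+3=0$. The pair $C_k$, $JC_kJ$ gives $1-1=0$, because exactly one of the two non-zero entries of $C_k$ lies in row or column 0.
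\end{IEEEproof}

The code needs one relation among all $n$ parameters, whereas any $n-1$ of them can be algebraically independent. This is what makes every channel indispensable.

\begin{theorem}\label{thm:many}
Let $n,K\geq2$, and let $\cA$ be a family of non-empty subsets of $\{1,\dots,n\}$ that is closed under taking supersets. There are finite-dimensional channels $\cE_1,\dots,\cE_n$ with the following properties, for each non-empty $U\subseteq\{1,\dots,n\}$.
\begin{itemize}
\item If $U\in\cA$, one use of $\bigotimes_{i\in U}\cE_i$ transmits a $K$-dimensional quantum system perfectly.
\item If $U\notin\cA$, then $C_0\bigl(\bigotimes_{i\in U}\cE_i\bigr)=0$.
\end{itemize}
If $\cA$ consists of the full set alone, the input dimensions can be taken to be $4,\dots,4,4K$.
\end{theorem}
\begin{IEEEproof}
For each minimal set $W\in\cA$ with $|W|\geq2$, choose $|W|-1$ positive parameters, in such a way that all the chosen numbers together are algebraically independent over $\QQ$. Define one more parameter for $W$ by requiring the product of its $|W|$ parameters to be $-3$. Hand out the $|W|$ spaces of Lemma~\ref{lem:manycode} to the members of $W$, one each. For a minimal set $W=\{i\}$, give $i$ the space $\CC I\subseteq\cM_K$. Let $T_i$ be the tensor product of the spaces given to $i$, or $\cM_1$ if there are none. This is admissible, and we obtain $\cE_i$ from Lemma~\ref{lem:channel}.

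A set $U\in\cA$ contains some minimal $W$. Tensoring the code for $W$ with a fixed non-zero vector on the remaining factors gives a code for $\bigotimes_{i\in U}T_i$.

A set $U\notin\cA$ omits a member of every minimal $W$. Any $|W|-1$ of the parameters of $W$ generate the same field as the ones originally chosen, so the parameters occurring in $\bigotimes_{i\in U}T_i$ are algebraically independent. They generate a polynomial ring $R$ over $\ZZ$, and there is a homomorphism $\pi:R\to\CC$ sending them all to 1. It maps the natural spanning set of $\bigotimes_{i\in U}T_i$ to a spanning set of a tensor product of copies of $X(1)$ and $Y(1)$. By Lemmas~\ref{lem:one} and~\ref{lem:specialise}, $\bigotimes_{i\in U}T_i$ is strongly transitive.
\end{IEEEproof}

\section{Conclusions}\label{sec:conclusions}
Extreme superactivation already occurs for a four-level and a five-level input, each coupled to a three-level environment. When the qubit must be sent in one joint use, none of these dimensions can be lowered. Moreover, requiring the individual channels to be useless for arbitrarily many uses, and not just for one, costs nothing in input dimension or in the number of Kraus operators. For many channels, monotonicity is the only constraint on which subsets can communicate without error.

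Two questions about size remain. We have not tried to minimise the output dimensions. Also, Lemma~\ref{lem:44} concerns a single joint use. Allowing more uses cannot help if an input has dimension at most 3, since Lemma~\ref{lem:ranks} shows that transitive spaces are then fully transitive. So $(4,4)$ is the only pair of input dimensions for which we do not know whether $C_0(\cE_1)=C_0(\cE_2)=0$ is compatible with $Q_0(\cE_1\ox\cE_2)>0$. Any example would need at least two uses of the joint channel.

\end{document}
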